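# The Generic Bound for Low-Rank Quantum Tomography Is Optimal up to One von Neumann Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kech and Wolf proved that any two states of rank at most $r$ on $\mathbb C^n$ are discriminated by $k_0=\lceil(4r(n-r)-1)/(n-1)\rceil$ generic von Neumann measurements. We show that the largest improvement which specially chosen measurements can ever give is exactly one measurement. For all $1\le r<n/2$, at least $k_0-1$ von Neumann measurements are necessary. This number is sufficient for $(n,r)=(8,3)$ and for the infinite family $(n,r)=(16t^2+2,\,8t^2-2t+1)$, $t\ge1$.

The lower bound comes from a result on arbitrary POVMs. For $1\le r<n/2$, a POVM that discriminates all states of rank at most $r$ has at least $4r(n-r)-\nu$ outcomes, where $2^\nu$ is the largest power of two dividing the degree of the variety of $n\times n$ matrices of rank at most $2r$. This exceeds the bound of Kech, Vrana and Wolf by $2(r-1)$, and it is attained for arbitrarily large $\nu$. The proof uses representations of the queer Lie superalgebra to reduce the problem to the Radon–Hurwitz bound.

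**Contents.** I. Introduction · II. Preliminaries · III. The Basic Idea · IV. Lower Bounds for Low-Rank Matrix Recovery · V. Quantum Tomography with von Neumann Measurements · VI. Technical Results · Appendix: Binary Digit Sums

## I. Introduction

Readers who care mainly about matrix recovery, or about linear spaces of hermitian matrices, will find those results in Section IV. They hold for arbitrary linear measurements.

A bound on the rank of an unknown quantum state reduces the number of settings needed to identify it. For $1\le r<n/2$, let $k(n,r)$ be the least number of orthonormal bases of $\mathbb C^n$ whose outcome distributions discriminate any two states of rank at most $r$. Kech and Wolf [1, Corollary VI.9] proved by a dimension count that

$$
k(n,r)\le k_0(n,r):=\left\lceil\frac{4r(n-r)-1}{n-1}\right\rceil ,
$$

and that almost every choice of $k_0$ bases works. A dimension count cannot exclude better special choices, because a real polynomial system may have complex solutions and no real ones. Vinzant's frame of eleven vectors in $\mathbb C^4$ [2] is an instance of this. For pure states, however, no basis can be saved: $k(n,1)=k_0=4$ for all $n\ge3$ by [3] and, in the case $n=4$, by the recent work of Huang and Kim [4].

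For higher rank, Kech, Vrana and Wolf [5] extended the topological approach of [6] using non-embedding theorems for flag manifolds [7]. Let $\alpha(j)$ be the number of ones in the binary expansion of $j$, and put

$$
\gamma(n,r):=\sum_{j=1}^{r}\big(\alpha(n-j)-\alpha(j-1)-1\big).
$$

Their bound says that a POVM which discriminates all states of rank at most $r$ has at least

$$
4r(n-r)-2\gamma(n,r)-2(r-1)\tag{1}
$$

outcomes. The distance from (1) to the upper bound can be worth more than one basis. For example, (1) gives only $114\le k(128,43)\le116$. Table I of [1] lists eight small cases in which the lower and upper bounds used there differ.

A second source of lower bounds is the parity of the degree of a determinantal variety [8, 9]. It gives nothing when the degree is even. When the degree is odd, it yields a matrix of rank at most $2r$ in the kernel of the measurement, but it does not control the signature. For $r\ge2$ that matrix need not be a multiple of a difference of two states of rank at most $r$.

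In this article we remove the term $2(r-1)$ from (1) and deduce that

$$
k_0(n,r)-1\le k(n,r)\le k_0(n,r)\qquad(1\le r<n/2).
$$

We also show that each of the two values occurs for infinitely many pairs $(n,r)$. To our knowledge, these are the first examples in which fewer than $k_0$ bases suffice. Their rank is close to $n/2$.

We do not decide between the two values for every pair $(n,r)$. All statements concern exact outcome probabilities and non-adaptive measurements.

*Outline.* Section II translates the problem into one about subspaces of hermitian matrices, and Section III explains the two ideas behind the proofs.

In Section IV we prove the lower bound on the number of outcomes and give families in which it is attained. For $r=1$ it agrees with (1), and [6] contains slightly stronger bounds for certain $n$. The improvement is for $r\ge2$.

Section V contains the main results on von Neumann measurements. It includes a criterion for $n$ bases to suffice, which reduces the question to the existence of a suitable subspace.

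The longer proofs are in Section VI. The Appendix contains the arithmetic of $\gamma(n,r)$.

## II. Preliminaries

Throughout, $1\le r<n/2$ and

$$
c:=n-2r\ge1,\qquad\text{so that}\qquad 4r(n-r)=n^2-c^2 .
$$

We write $H(\mathbb C^n)$ for the real vector space of hermitian matrices and $\mathcal S_r^n$ for the set of states of rank at most $r$. The eigenvalues of $X\in H(\mathbb C^n)$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. The numbers of positive and negative ones are $n_+(X)$ and $n_-(X)$. The exponent of $2$ in a positive integer $N$ is $v_2(N)$.

### Measurements and Their Kernels

We use the terminology of [1]. A *measurement scheme* $M$ is a tuple of POVMs. Its measurement map $h_M$ sends $X$ to the list of numbers $\operatorname{tr}(QX)$, where $Q$ runs through all effect operators. The scheme is *$\mathcal S_r^n$-complete* if $h_M$ is injective on $\mathcal S_r^n$. It is *stably* $\mathcal S_r^n$-complete if this remains true for all nearby schemes. A *von Neumann measurement* consists of the rank one projections onto the vectors of an orthonormal basis.

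Let

$$
\Sigma_r:=\{X:\ n_+(X)\le r,\ n_-(X)\le r\}=\{X:\ \lambda_{r+1}(X)=\lambda_{n-r}(X)=0\}.
$$

This set is closed. It is invariant under real scalars and under congruences $X\mapsto G^\dagger XG$ with $G$ invertible.

**Definition II.1.** A real subspace $K\subseteq H(\mathbb C^n)$ is *admissible* if $K\cap\Sigma_r=\{0\}$.

Subspaces and congruence images of admissible spaces are admissible.

**Lemma II.1.**

1. A scheme $M$ is $\mathcal S_r^n$-complete if and only if $\ker h_M$ is admissible.
2. The linear maps $H(\mathbb C^n)\to\mathbb R^m$ with admissible kernel form an open set, and so do the admissible subspaces of a given dimension. In particular, every $\mathcal S_r^n$-complete scheme is stably $\mathcal S_r^n$-complete.

*Proof.* A difference of two positive semidefinite matrices of rank at most $r$ lies in $\Sigma_r$. Conversely, every $X\in\Sigma_r$ is such a difference $X_+-X_-$. If $0\ne X\in\ker h_M\cap\Sigma_r$, then $\operatorname{tr}X=0$. Dividing $X_+$ and $X_-$ by their common trace gives two distinct states with the same statistics. This proves 1.

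A linear map has admissible kernel exactly when it has no zero on the compact set of unit vectors in $\Sigma_r$. This is an open condition. For a subspace $K$, apply it to the orthogonal projection onto $K^\perp$. ∎

### Staircase Representations

For $0\le\ell\le n$, let $\delta_\ell$ be the partition $(\ell,\ell-1,\dots,1)$ and let $s_{\delta_\ell}(x_1,\dots,x_n)$ be its Schur polynomial. Put

$$
s_\ell(n):=s_{\delta_\ell}(1,\dots,1).
$$

This is the dimension of the irreducible representation of $GL_n(\mathbb C)$ with highest weight $\delta_\ell$. In particular $s_0(n)=1$ and $s_1(n)=n$.

**Lemma II.2.** Write $\gamma=\gamma(n,r)$.

1. $0\le2\gamma\le n-2$.
2. $c+2v_2(s_{c-1}(n))=c^2+2\gamma$.
3. $2\gamma=v_2(d)$, where $d$ is the degree of the variety of complex $n\times n$ matrices of rank at most $2r$.

The proof is in the Appendix.

## III. The Basic Idea

By Lemma II.1, a lower bound on the number of measurements is an upper bound on the dimension of an admissible space. For spaces of *invertible* matrices, such bounds are classical [10, 11]. We use them in the following form, where a map $F$ is called odd if $F(-x)=-F(x)$.

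**Lemma III.1 (Radon–Hurwitz bound).** If there is a continuous odd map $F:S^{d-1}\to GL_N(\mathbb C)$, then $d\le2v_2(N)+2$.

*Proof.* Let $\xi$ be the complexified tautological line bundle on $\mathbb{RP}^{d-1}$. The map $F$ trivializes $\xi^{\oplus N}$, so $N([\xi]-1)=0$ in complex $K$-theory. By [10, Theorem 7.3], the element $[\xi]-1$ has order $2^{\lfloor(d-1)/2\rfloor}$. ∎

Related arguments have been applied to matrices with simple spectrum [12] and to matrices of corank at most one [13]. Elements of an admissible space can have a much larger kernel. We therefore replace $X$ by a larger matrix $D(X)$, linear in $X$, which is invertible whenever $\dim\ker X<\ell$.

The eigenvalues of $D(X)^2$ will be the sums $\sum_a\mu_a\lambda_a(X)^2$, where $\mu$ runs through the exponent vectors of $s_{\delta_\ell}$. Every such $\mu$ has at least $\ell$ non-zero entries, so these sums are positive when $\dim\ker X<\ell$. The sums are the eigenvalues of $X^2$ acting in a representation of the Lie algebra $\mathfrak{gl}_n$. A square root of this action that is linear in $X$ is supplied by the odd part of the queer Lie superalgebra. The size of $D(X)$ is known exactly, and Lemma III.1 then gives the bound.

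For the construction we use that admissibility is an open condition. It is enough to obtain an admissible space as a *limit* of kernels of von Neumann schemes. We let all bases approach the standard basis and keep the first-order terms. Infinitesimally close measurements appear already in Weigert's work on spin states [14]. The new point is that, for $n$ bases, these limits are dense among all $(n-1)$-dimensional spaces of hermitian matrices with zero diagonal.

## IV. Lower Bounds for Low-Rank Matrix Recovery

### A Bound on Admissible Spaces

The following statement of Borsuk–Ulam type is our main tool. Its proof is in Section VI.

**Lemma IV.1.** Let $0\le\ell\le n$ and let $(Y,t):S^{d-1}\to H(\mathbb C^n)\times\mathbb R$ be continuous and odd. Suppose that $\dim\ker Y(x)<\ell$ whenever $t(x)=0$. Then

$$
d\le\ell+1+2v_2(s_\ell(n)).
$$

**Remark.** Let $1\le\ell\le n$, and suppose that every non-zero element of a real subspace $K\subseteq H(\mathbb C^n)$ has corank less than $\ell$. Applying the lemma to the unit sphere of $K\oplus\mathbb R$ gives $\dim K\le\ell+2v_2(s_\ell(n))$. For $\ell=1$ this is the bound $2v_2(n)+1$ of Adams, Lax and Phillips [11].

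**Theorem IV.2.** For $1\le r<n/2$, every admissible space $K$ satisfies

$$
\dim K\le(n-2r)^2+2\gamma(n,r).
$$

*Proof.* On the unit sphere of $K$ put

$$
Y(X):=X,\qquad t(X):=\lambda_{r+1}(X)+\lambda_{n-r}(X).
$$

The function $t$ is continuous. It is odd because $\lambda_j(-X)=-\lambda_{n+1-j}(X)$.

Suppose that $t(X)=0$. Since $X\notin\Sigma_r$, we have $\lambda_{r+1}(X)>0>\lambda_{n-r}(X)$, and hence $\dim\ker X\le c-2$. So Lemma IV.1 applies with $\ell=c-1$. It gives $\dim K\le c+2v_2(s_{c-1}(n))$, which equals $c^2+2\gamma$ by Lemma II.2. ∎

**Corollary IV.3.** Let $1\le r<n/2$. Then

$$
m\ge4r(n-r)-2\gamma(n,r)\tag{2}
$$

in each of the following situations.

1. A linear map $H(\mathbb C^n)\to\mathbb R^m$ is injective on the positive semidefinite matrices of rank at most $r$.
2. A POVM with $m$ outcomes is $\mathcal S_r^n$-complete.
3. The expectation values of $m-1$ observables discriminate any two states in $\mathcal S_r^n$.

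*Proof.* In case 3, adjoin the trace to the observables. In each case we then have a linear map to $\mathbb R^m$ whose kernel is admissible, by the proof of Lemma II.1. This kernel has dimension at least $n^2-m$. ∎

Thus the bounds of [1] for frames (Theorem IV.1), rank one POVMs (Corollary VI.10) and local observables (Corollary VII.3) can each be lowered by at most $2\gamma(n,r)$.

### Cases of Equality

**Proposition IV.4.** There is an $\mathcal S_r^n$-complete POVM that attains (2) in the following cases.

1. $n=2^a+r$ with $1\le r<2^a$. Here $\gamma=0$.
2. $n=2^au$ with $a\ge1$ and $u\ge3$ odd, and $r=n/2-1$. Here $\gamma=a-1$.

*Proof.* In case 1 we have $\alpha(2^a+j)=1+\alpha(j)$ for $0\le j<r$, so $\gamma=0$. A complete POVM with $4r(n-r)$ outcomes exists by [1, Corollary VI.10].

In case 2 we have $c=2$, and Lemma II.2 gives $c^2+2\gamma=2a+2$. Choose $2a+1$ anticommuting hermitian involutions $E_j$ on $\mathbb C^{2^a}$, and put $E(x)=\sum_jx_jE_j$. For $x\ne0$ its eigenvalues are $\pm|x|$, with equal multiplicities. Let $K$ consist of the matrices

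$$
X=\big(E(x)+2t\mathbb 1\big)^{\oplus(u-1)}\ \oplus\ 2(u-1)\big(E(x)-t\mathbb 1\big),\qquad(x,t)\in\mathbb R^{2a+1}\times\mathbb R .
$$

They are traceless, and $\dim K=2a+2$.

Let $X\ne0$. After changing its sign we may assume $t\ge0$. If $|x|>t$, at least half of the eigenvalues of every block are positive. If $|x|\le t$, the first $u-1$ blocks are positive definite. In both cases $n_+(X)\ge n/2=r+1$, so $K$ is admissible.

Let $\mathbb 1,B_1,\dots,B_{m-1}$ be a basis of $K^\perp$, so that $m=n^2-2a-2$. For small $\varepsilon>0$, the operators $Q_j=(\mathbb 1+\varepsilon B_j)/m$ for $j<m$, together with $Q_m=\mathbb 1-\sum_{j<m}Q_j$, form a POVM with kernel $K$. ∎

So (2) is attained infinitely often for every fixed rank, and infinitely often for every fixed value of $\gamma$. The dimensions in case 1 are those for which Xu [9] proved the corresponding statement for real matrices without a positivity constraint.

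## V. Quantum Tomography with von Neumann Measurements

### At Most One Measurement Can Be Saved

**Theorem V.1.** For all $1\le r<n/2$,

$$
k(n,r)\ \ge\ \left\lceil\frac{4r(n-r)-1-2\gamma(n,r)}{n-1}\right\rceil\ \ge\ k_0(n,r)-1 .
$$

In particular $k(n,r)=k_0(n,r)$ whenever $\gamma(n,r)=0$, for example if $n=2^a+r$ with $r<2^a$.

*Proof.* The effect operators of each basis sum to $\mathbb 1$. The measurement map of $k$ bases therefore has rank at most $k(n-1)+1$. If the scheme is complete, Lemma II.1 and Theorem IV.2 give

$$
k(n-1)+1\ge n^2-c^2-2\gamma .
$$

This is the first inequality. The second follows from $2\gamma\le n-2$. ∎

The following table applies the theorem to the eight cases left undecided in Table I of [1]. Four of them are settled. The case $(11,3)$ also follows from (1), which is stronger by one outcome than the immersion bound tabulated in [1].

| $(n,r)$ | lower bound in [1] | $2\gamma$ | Theorem V.1 | $k_0$ |
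|---|---|---|---|---|
| $(7,2)$ | 6 | 2 | **7** | 7 |
| $(8,2)$ | 6 | 4 | **7** | 7 |
| $(11,2)$ | 7 | 2 | 7 | 8 |
| $(12,2)$ | 7 | 4 | 7 | 8 |
| $(10,3)$ | 9 | 2 | 9 | 10 |
| $(11,3)$ | 9 | 0 | **10** | 10 |
| $(12,3)$ | 9 | 4 | **10** | 10 |
| $(14,4)$ | 12 | 4 | 12 | 13 |

### One Measurement Can Be Saved

The kernel of a scheme of $n$ bases has dimension at least $n^2-1-n(n-1)=n-1$. Moreover, each basis vector $v$ satisfies $v^\dagger Xv=0$ for all $X$ in the kernel. The next theorem says that these two properties are all that matters.

**Theorem V.2 (Realization by $n$ bases).** Let $1\le r<n/2$. The following are equivalent.

1. There is an $\mathcal S_r^n$-complete scheme of $n$ von Neumann measurements.
2. There are an admissible space $K$ of dimension $n-1$ and a vector $v\ne0$ such that $v^\dagger Xv=0$ for all $X\in K$.

To use this, we need admissible spaces of dimension larger than the value $c^2$ given by the dimension count.

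**Lemma V.3.** Let $n$ be even and let $r$ be odd, with $3\le r<n/2$. There is an admissible space $K$ of dimension $c^2+2$ such that $e_1^\dagger Xe_1=0$ for all $X\in K$.

Both statements are proved in Section VI.

**Theorem V.4.** Let $(n,r)=(8,3)$, or let

$$
n=16t^2+2,\qquad r=8t^2-2t+1
$$

for an integer $t\ge1$. Then

$$
k(n,r)=k_0(n,r)-1=n .
$$

Moreover, a non-empty open set of $n$-tuples of von Neumann measurements is stably $\mathcal S_r^n$-complete.

*Proof.* From $4r(n-r)-1=n^2-1-c^2$ we get

$$
k_0=n+1-\left\lfloor\frac{c^2}{n-1}\right\rfloor .
$$

In the infinite family $c=4t$ and $c^2=n-2$. For $(8,3)$ we have $c^2=4$. In all cases $k_0=n+1$, and Theorem V.1 gives $k(n,r)\ge n$. It remains to verify condition 2 of Theorem V.2.

In the infinite family $n$ is even and $r\ge7$ is odd. Lemma V.3 gives an admissible space of dimension $c^2+2=n$. Any hyperplane in it satisfies the condition with $v=e_1$.

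For $n=8$, let $L_1,\dots,L_7$ be the left multiplications by the imaginary unit octonions. They are real antisymmetric matrices that anticommute and square to $-\mathbb 1$. The real span of $iL_1,\dots,iL_7$ is seven-dimensional and consists of hermitian matrices with zero diagonal. Each non-zero element is traceless and squares to a positive multiple of $\mathbb 1$, so it has four positive eigenvalues. The span is therefore admissible for $r=3$.

Openness and stability follow from Lemma II.1. ∎

For example, eight bases discriminate all three-qubit states of rank at most three, whereas $k_0=9$. The first members of the infinite family are $(18,7)$, $(66,29)$ and $(146,67)$.

## VI. Technical Results

### Proof of Lemma IV.1

We first state the facts from representation theory that we use. The queer Lie superalgebra $\mathfrak q(n)$ acts on $\mathbb C^{n|n}=\mathbb C^n\oplus\mathbb C^n$. Its even and odd elements are

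$$
A_{\bar0}=\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad B_{\bar1}=\begin{pmatrix}0&B\\B&0\end{pmatrix},
$$

where $A$ and $B$ are complex $n\times n$ matrices. The superbracket of $B_{\bar1}$ with itself is $2(B^2)_{\bar0}$. Hence every graded representation $\pi$, with grading involution $\Gamma$, satisfies

$$
\pi(B_{\bar1})^2=\pi\big((B^2)_{\bar0}\big),\qquad\Gamma\,\pi(B_{\bar1})=-\pi(B_{\bar1})\,\Gamma.\tag{3}
$$

1. *Sergeev's theorem* ([15]; see also [16, Chapters 1–3]). Let $\lambda$ be a partition into $\ell\le n$ distinct positive parts. Then $(\mathbb C^{n|n})^{\otimes|\lambda|}$ contains an irreducible graded $\mathfrak q(n)$-module $L(\lambda)$ whose character as a $GL_n(\mathbb C)$-module is $2^{\lceil\ell/2\rceil}P_\lambda(x_1,\dots,x_n)$. Here $P_\lambda$ is Schur's $P$-function. If $\ell$ is odd, $L(\lambda)$ has an odd automorphism.
2. *The staircase identity* [17, Chapter III.8, Example 3]. We have $P_{\delta_\ell}=s_{\delta_\ell}$.

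*Proof of Lemma IV.1.* Let $\pi$ be the representation on $L=L(\delta_\ell)$, and write $s=s_\ell(n)$. The two facts give

$$
\dim L=2^{\lceil\ell/2\rceil}s .
$$

For hermitian $Y$ put $D(Y):=\pi(Y_{\bar1})$. By (3) and the character formula, the eigenvalues of $D(Y)^2$ are the numbers

$$
\sum_{a=1}^n\mu_a\lambda_a(Y)^2,
$$

where $x^\mu$ runs through the monomials of $s_{\delta_\ell}$. These numbers are non-negative, so $D(Y)$ has real spectrum.

The first column of a semistandard tableau of shape $\delta_\ell$ has $\ell$ distinct entries. Hence each $\mu$ has at least $\ell$ positive components. It follows that $D(Y)$ is invertible whenever $\dim\ker Y<\ell$.

*Case 1: $\ell$ is even.* Extend $Y$ and $t$ to $\mathbb R^d$, positively homogeneously of degree one. Put

$$
T(x):=D(Y(x))+t(x)\Gamma .
$$

By (3), $T(x)^2=D(Y(x))^2+t(x)^2\mathbb 1$. For $x\ne0$, the hypothesis shows that all eigenvalues of this operator are positive. So the eigenvalues of $T(x)$ are real and non-zero.

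Consequently $(x,u)\mapsto T(x)+iu\mathbb 1$ is a continuous odd map from $S^d\subseteq\mathbb R^d\times\mathbb R$ to $GL(L)$. Lemma III.1 gives

$$
d+1\le2v_2(2^{\ell/2}s)+2=\ell+2v_2(s)+2 .
$$

*Case 2: $\ell$ is odd.* Take an odd automorphism of $L$. After multiplying it by $\Gamma$ if necessary, we obtain an odd invertible operator $J$ that commutes, in the ordinary sense, with all of $\pi(\mathfrak q(n))$. By Schur's lemma $J^2$ is a scalar, and we normalize it to $\mathbb 1$.

The two eigenspaces $L_\pm$ of $J$ are invariant under every $D(Y)$, and $\Gamma$ interchanges them. Thus $\dim L_+=2^{(\ell-1)/2}s$. The operator

$$
F(x):=D(Y(x))\big|_{L_+}+it(x)\mathbb 1
$$

is invertible if $t(x)\ne0$, because $D(Y(x))$ has real spectrum. It is invertible if $t(x)=0$ by the hypothesis. Since $F$ is continuous and odd, Lemma III.1 gives

$$
d\le(\ell-1)+2v_2(s)+2 .
$$

In both cases $d\le\ell+1+2v_2(s)$. ∎

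### Proof of Theorem V.2

Let $H_0\subseteq H(\mathbb C^n)$ be the space of matrices with zero diagonal. It has dimension $n(n-1)$. For $A,X\in H_0$ define

$$
\omega(A,X):=\operatorname{diag}\big(i[A,X]\big),\qquad\omega(A,X)_a=2\sum_b\operatorname{Im}\big(\overline{A_{ab}}\,X_{ab}\big).\tag{4}
$$

This bilinear map is antisymmetric. Its values lie in the $(n-1)$-dimensional space of real vectors with sum zero.

For an $(n-1)$-dimensional subspace $\mathcal A\subseteq H_0$, let

$$
\mathcal A^\omega:=\{X\in H_0:\ \omega(A,X)=0\text{ for all }A\in\mathcal A\}.
$$

Then $\dim\mathcal A^\omega\ge n(n-1)-(n-1)^2=n-1$. We call $\mathcal A$ *regular* if equality holds.

**Lemma VI.1.** Let $n\ge3$. The subspaces $\mathcal A$ for which both $\mathcal A$ and $\mathcal A^\omega$ are regular are dense in the Grassmannian of $(n-1)$-dimensional subspaces of $H_0$.

*Proof.* Regularity means that a linear system has full rank, so it is a Zariski open condition. On the regular subspaces, $\mathcal A\mapsto\mathcal A^\omega$ is given locally by rational functions, by Cramer's rule. The set in the lemma is therefore Zariski open. A non-empty Zariski open subset of a real Grassmannian is dense in the usual topology, so one example suffices.

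We first find Hamiltonian cycles $C_1,\dots,C_{n-1}$ on $n$ vertices such that every pair of vertices is an edge of exactly two of them. This is the classical zigzag construction that goes back to Walecki [18]. Take the vertex set $\mathbb Z_{n-1}\cup\{\infty\}$. Let $x_0,\dots,x_{n-2}$ be the sequence $0,1,-1,2,-2,\dots$, which meets each residue once. For $j\in\mathbb Z_{n-1}$, let $C_j$ be the oriented cycle

$$
\infty,\ x_0+j,\ x_1+j,\ \dots,\ x_{n-2}+j,\ \infty .
$$

We have $x_p-x_{p-1}=\pm p$. So, as $j$ varies, the step from $x_{p-1}+j$ to $x_p+j$ runs through the edges $\{y,y+p\}$, once for each $y$. As $p$ runs from $1$ to $n-2$, every edge between two residues is obtained twice. Every edge $\{\infty,y\}$ occurs once as a first edge and once as a last edge.

Now label the vertices $1,\dots,n$ and choose $A_1,\dots,A_{n-1}\in H_0$ with the following property.

> $(*)$ The entry $(A_j)_{ab}$ has modulus one if $\{a,b\}$ is an edge of $C_j$, and it is zero otherwise. If two different cycles $C_j$ and $C_{j'}$ contain $\{a,b\}$, then $(A_{j'})_{ab}=\pm i(A_j)_{ab}$.

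For instance, above the diagonal one may use the entry $1$ for one of the two cycles through an edge and $i$ for the other. Matrices with property $(*)$ are pairwise orthogonal, so their span $\mathcal A$ has dimension $n-1$.

For $X\in H_0$ and an oriented edge $(a,b)$ of $C_j$, put

$$
\varphi_j(a,b):=\operatorname{Im}\big(\overline{(A_j)_{ab}}\,X_{ab}\big).
$$

By $(*)$, these $n(n-1)$ numbers are linear coordinates on $H_0$. The expression on the right changes sign when $a$ and $b$ are interchanged. Hence (4) shows that $\omega(A_j,X)=0$ exactly when $\varphi_j$ is constant along $C_j$. So $\mathcal A$ is regular.

A basis $X_1,\dots,X_{n-1}$ of $\mathcal A^\omega$ is obtained by setting $\varphi_j=1$ and all other coordinates equal to zero. Explicitly, $(X_j)_{ab}=i(A_j)_{ab}$ on the oriented edges $(a,b)$ of $C_j$, and $X_j$ vanishes off the edges of $C_j$. These matrices again have property $(*)$. The same argument now shows that $\mathcal A^\omega$ is regular. ∎

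*Proof of Theorem V.2.* The implication from 1 to 2 follows from Lemma II.1 and the observations before the theorem. For the converse, let $K$ and $v$ be as in 2. Note that $n\ge3$.

*Step 1: we may assume $K\subseteq H_0$.* After a congruence, $v=e_1$. A basis of $K$ then has the form

$$
X_j=\begin{pmatrix}0&b_j^\dagger\\b_j&Z_j\end{pmatrix},\qquad b_j\in\mathbb C^{n-1},\quad j=1,\dots,n-1 .
$$

By Lemma II.1 we may perturb the $b_j$ so that they form a complex basis of $\mathbb C^{n-1}$ while $K$ stays admissible. For $w\in\mathbb C^{n-1}$ put

$$
f_j(w):=\binom1w^{\!\dagger}X_j\binom1w=2\operatorname{Re}(b_j^\dagger w)+w^\dagger Z_jw .
$$

The derivative of $f=(f_1,\dots,f_{n-1})$ at $0$ is surjective. Near $0$, the zero set of $f$ is therefore a manifold with tangent space

$$
T=\{w:\ b_j^\dagger w\in i\mathbb R\text{ for all }j\}.
$$

The complex span of the zero set contains $T$, and $T+iT=\mathbb C^{n-1}$. So $f$ has zeros $w_1,\dots,w_{n-1}$ that are linearly independent over $\mathbb C$.

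Let $G$ be the invertible matrix with columns $\binom10,\binom1{w_1},\dots,\binom1{w_{n-1}}$. Then $G^\dagger KG$ is admissible and lies in $H_0$.

*Step 2: $K$ is the kernel of a first-order measurement.* By Lemmas II.1 and VI.1, we may perturb $K$ inside $H_0$ so that it stays admissible and both $K$ and $K^\omega$ are regular. Antisymmetry gives $K\subseteq(K^\omega)^\omega$. Both spaces have dimension $n-1$, so they are equal.

Let $A_1,\dots,A_{n-1}$ be a basis of $K^\omega$. Then the linear map

$$
h_0(X):=\Big(\operatorname{diag}X,\ \big(\operatorname{diag}(i[A_j,X])\big)_{j=1}^{n-1}\Big)
$$

on $H(\mathbb C^n)$ has kernel $K$.

*Step 3: passage to von Neumann measurements.* For $\varepsilon>0$ put

$$
h_\varepsilon(X):=\Big(\operatorname{diag}X,\ \Big(\varepsilon^{-1}\operatorname{diag}\big(e^{i\varepsilon A_j}Xe^{-i\varepsilon A_j}-X\big)\Big)_{j=1}^{n-1}\Big).
$$

We have $h_\varepsilon\to h_0$ as $\varepsilon\to0$. By Lemma II.1, $\ker h_\varepsilon$ is admissible for small $\varepsilon$.

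This kernel is also the kernel of the scheme formed by the standard basis and the columns of the $n-1$ unitaries $e^{-i\varepsilon A_j}$. These $n$ von Neumann measurements are therefore $\mathcal S_r^n$-complete. ∎

### Proof of Lemma V.3

We build $K$ one antidiagonal at a time, in the manner of the constructions in [6, 19], but with $2\times2$ blocks and quaternionic constraints. Quaternions were used to save dimensions in rank one by James [20]; see also Milgram [21]. The constraints (5) below are a form of the Vandermonde systems over division rings studied by Lam [22].

For a complex $2\times2$ matrix $B$, let

$$
\widetilde B:=\Omega\,\overline B\,\Omega^{-1},\qquad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$

This is an antilinear involution that preserves rank. Its fixed points form the four-dimensional real space

$$
\mathbb H=\left\{\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}:\ a,b\in\mathbb C\right\}.
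$$

Every non-zero element of $\mathbb H$ has positive determinant.

Let $V_L$ be the space of hermitian $2L\times2L$ matrices whose $2\times2$ blocks vanish off the main block antidiagonal. Its real dimension is $4L$.

**Lemma VI.2.** For $L>r$, there is a subspace of $V_L$ of dimension $4(L-r)$ whose non-zero elements satisfy $\max(n_+,n_-)\ge r+1$.

*Proof.* Let $X\in V_L$ have the blocks $B_1,\dots,B_p$ above the diagonal, where $p=\lfloor L/2\rfloor$. Let $C$ be its hermitian central block, with $C=0$ if $L$ is even. Each $B_a$ contributes its singular values to the spectrum with both signs, so

$$
n_\pm(X)=n_\pm(C)+\sum_{a=1}^p\operatorname{rank}B_a .
$$

Put $B_0:=iC$ and $z_a:=(a+1)i$ for $0\le a\le p$. Impose the conditions

$$
T_j:=\sum_{a=0}^p\big(z_a^jB_a+\bar z_a^{\,j}\widetilde B_a\big)=0,\qquad j=0,\dots,r-1 .\tag{5}
$$

Each $T_j$ lies in $\mathbb H$, so the solution space has dimension at least $4L-4r$. We show that every solution $X\ne0$ has the required property.

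Consider the rational matrix function

$$
R(z):=\sum_{a=0}^p\left(\frac{B_a}{z-z_a}+\frac{\widetilde B_a}{z-\bar z_a}\right).
$$

It is non-zero because the points $z_a,\bar z_a$ are distinct. For real $z$ it takes values in $\mathbb H$. Hence $\det R$ is non-negative on the real line and does not vanish identically. At infinity $R(z)=\sum_{j\ge0}T_jz^{-j-1}$, so (5) gives $\det R(z)=O(|z|^{-2r-2})$.

Put $\rho_a=\operatorname{rank}B_a$ and $\rho=\sum_{a=0}^p\rho_a$. The poles of $\det R$ at $z_a$ and $\bar z_a$ have order at most $\rho_a$. Therefore

$$
\det R(z)=\frac{P(z)}{\prod_{a=0}^p\big(z^2+(a+1)^2\big)^{\rho_a}},\qquad\deg P\le2\rho-2r-2,\tag{6}
$$

where $P$ is a non-zero polynomial that is non-negative on $\mathbb R$. In particular $\rho\ge r+1$.

If $C$ is semidefinite, then $\max(n_+(X),n_-(X))=\rho$ and we are done. Otherwise $\det C<0$, $\rho_0=2$ and $n_\pm(X)=\rho-1$. In this case we must exclude $\rho=r+1$.

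If $\rho=r+1$, then $P$ is a positive constant. Multiply (6) by $(z-i)^2$ and let $z\to i$. This gives

$$
-\det C=\det(iC)=\frac{P}{-4\prod_{a=1}^p\big((a+1)^2-1\big)^{\rho_a}} .
$$

The left side is positive and the right side is negative, a contradiction. ∎

*Proof of Lemma V.3.* Let $n=2N$ and divide matrices into $2\times2$ blocks indexed by $0\le a,b<N$. For $0\le s\le2N-2$, the block antidiagonal $a+b=s$ has

$$
L_s=\min(s+1,\,2N-1-s)
$$

blocks. The hermitian matrices supported on it form a copy of $V_{L_s}$, padded with zero rows and columns. Choose a subspace $K_s$ of this copy as follows.

- If $L_s>r$, take the space of Lemma VI.2.
- If $L_s=r$, take the line spanned by the matrix whose $r$ blocks all equal $\mathbb 1_2$. Since $r$ is odd, this matrix has a central block, and $n_+=2+(r-1)=r+1$.
- If $L_s<r$, take $K_s=0$.

Every $K_s$ is admissible. Let $K=\bigoplus_sK_s$. Each length $1,\dots,N-1$ occurs twice and the length $N$ occurs once. Since $r<N$,

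$$
\dim K=2+4\Big(2\sum_{j=1}^{N-r-1}j+(N-r)\Big)=2+4(N-r)^2=c^2+2 .
$$

Since $L_0=1<r$, the upper left block of every element of $K$ vanishes. In particular $e_1^\dagger Xe_1=0$ on $K$.

Suppose that $0\ne X\in K\cap\Sigma_r$. Let $X_s\in K_s$ be its non-zero component with the smallest index $s$. Put $G_\varepsilon=\operatorname{diag}(\mathbb 1_2,\varepsilon\mathbb 1_2,\dots,\varepsilon^{N-1}\mathbb 1_2)$. Then

$$
\varepsilon^{-s}G_\varepsilon XG_\varepsilon\longrightarrow X_s\qquad(\varepsilon\downarrow0).
$$

The matrices on the left lie in the closed set $\Sigma_r$, so $X_s\in\Sigma_r$. This contradicts the admissibility of $K_s$. ∎

## Appendix: Binary Digit Sums

We prove Lemma II.2. Let $S(x):=\sum_{0\le j<x}\alpha(j)$ and $q:=n-r$. Then

$$
\gamma=S(n)-S(q)-S(r)-r .
$$

Separating even and odd values of $j$ gives

$$
S(x)=S(\lfloor x/2\rfloor)+S(\lceil x/2\rceil)+\lfloor x/2\rfloor .\tag{7}
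$$

We also use Legendre's formula $v_2(j!)=j-\alpha(j)$.

*Part 1.* For integers $a,b\ge0$ put

$$
g(a,b):=S(a+b)-S(a)-S(b)-\min(a,b),
$$

so that $\gamma=g(r,q)$. Define

$$
(a',b')=(\lceil a/2\rceil,\lfloor b/2\rfloor),\qquad(a'',b'')=(\lfloor a/2\rfloor,\lceil b/2\rceil).
$$

The sums $a'+b'$ and $a''+b''$ are the floor and the ceiling of $(a+b)/2$, in some order. By (7), the difference $g(a,b)-g(a',b')-g(a'',b'')$ equals

$$
\Big(\lfloor\tfrac{a+b}2\rfloor-\lfloor\tfrac a2\rfloor-\lfloor\tfrac b2\rfloor\Big)+\Big(\min(a',b')+\min(a'',b'')-\min(a,b)\Big).
$$

The first bracket is $1$ if $a$ and $b$ are both odd, and $0$ otherwise. The second is $-1$ if $a=b$ is odd, and $0$ otherwise. So the difference is $0$ or $1$.

We show by induction that $0\le2g(a,b)\le a+b-2$ whenever $a+b\ge2$. For $a+b\in\{2,3\}$ one checks that $g=0$. For $a+b\ge4$, both smaller sums are at least $2$, and hence

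$$
0\le2g(a,b)\le(a'+b'-2)+(a''+b''-2)+2=a+b-2 .
$$

*Part 2.* Pad $\delta_{c-1}$ with zeros and add $(n-1,\dots,1,0)$. The entries of the resulting vector form the set

$$
\{0,2,\dots,2q-2\}\cup\{1,3,\dots,2r-1\}.
$$

By Weyl's dimension formula, $s_{c-1}(n)$ is the product of the positive differences in this set, divided by the same product for $\{0,\dots,n-1\}$.

For $\{0,\dots,x-1\}$ that product is $\prod_{j<x}j!$, which has valuation $\binom x2-S(x)$. Differences between an even and an odd entry contribute nothing to the valuation. Therefore

$$
v_2(s_{c-1}(n))=2\binom q2-S(q)+2\binom r2-S(r)-\binom n2+S(n)=\frac{c^2-n}2+\gamma+r .
$$

Since $c-n+2r=0$, this gives $c+2v_2(s_{c-1}(n))=c^2+2\gamma$.

*Part 3.* By [23, Example 19.10], the degree is

$$
d=\prod_{j=0}^{c-1}\frac{(n+j)!\,j!}{(2r+j)!\,(c+j)!}.
$$

Legendre's formula and $n+c=2q$ give

$$
v_2(d)=2S(n)-S(2r)-S(2q)+S(2c)-2S(c).
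$$

By (7), $S(2x)=2S(x)+x$. Hence

$$
v_2(d)=2\big(S(n)-S(r)-S(q)\big)-n+c=2\gamma .\qquad∎
$$

## References

[1] M. Kech and M. M. Wolf, *Constrained quantum tomography of semi-algebraic sets with applications to low-rank matrix recovery*, arXiv:1507.00903.

[2] C. Vinzant, *A small frame and a certificate of its injectivity*, Proc. SampTA (2015), 197–200.

[3] C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo, *How many orthonormal bases are needed to distinguish all pure quantum states?*, Eur. Phys. J. D 69 (2015), 179.

[4] M. Huang and J. Kim, *Phase retrieval in $\mathbb C^4$ requires exactly eleven measurements*, arXiv:2607.27719.

[5] M. Kech, P. Vrana and M. M. Wolf, *The role of topology in quantum tomography*, J. Phys. A 48 (2015), 265303; arXiv:1503.00506.

[6] T. Heinosaari, L. Mazzarella and M. M. Wolf, *Quantum tomography under prior information*, Commun. Math. Phys. 318 (2013), 355–374.

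[7] M. Walgenbach, *Lower bounds for the immersion dimension of homogeneous spaces*, Topology Appl. 112 (2001), 71–86.

[8] A. Conca, D. Edidin, M. Hering and C. Vinzant, *An algebraic characterization of injectivity in phase retrieval*, Appl. Comput. Harmon. Anal. 38 (2015), 346–356.

[9] Z. Xu, *The minimal measurement number for low-rank matrices recovery*, arXiv:1505.07204.

[10] J. F. Adams, *Vector fields on spheres*, Ann. of Math. 75 (1962), 603–632.

[11] J. F. Adams, P. D. Lax and R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proc. Amer. Math. Soc. 16 (1965), 318–322.

[12] S. Friedland, J. W. Robbin and J. H. Sylvester, *On the crossing rule*, Comm. Pure Appl. Math. 37 (1984), 19–37.

[13] A. Causin, *On the dimension of some real, bounded rank, matrix spaces*, arXiv:0911.1810.

[14] S. Weigert, *Pauli problem for a spin of arbitrary length: A simple method to determine its wave function*, Phys. Rev. A 45 (1992), 7688–7696.

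[15] A. N. Sergeev, *The tensor algebra of the identity representation as a module over the Lie superalgebras $\mathfrak{gl}(n,m)$ and $Q(n)$*, Math. USSR Sb. 51 (1985), 419–427.

[16] S.-J. Cheng and W. Wang, *Dualities and Representations of Lie Superalgebras*, Graduate Studies in Mathematics 144, AMS, 2012.

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press, 1995.

[18] B. Alspach, *The wonderful Walecki construction*, Bull. Inst. Combin. Appl. 52 (2008), 7–20.

[19] T. Cubitt, A. Montanaro and A. Winter, *On the dimension of subspaces with bounded Schmidt rank*, J. Math. Phys. 49 (2008), 022107.

[20] I. M. James, *Some embeddings of projective spaces*, Proc. Cambridge Philos. Soc. 55 (1959), 294–298.

[21] R. J. Milgram, *Immersing projective spaces*, Ann. of Math. 85 (1967), 473–482.

[22] T. Y. Lam, *A general theory of Vandermonde matrices*, Expo. Math. 4 (1986), 193–215.

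[23] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.
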